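# Approximate Matrix Multiplication over Sliding Windows in the Space of a Single Sketch

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate matrix multiplication (AMM) over sliding windows asks for a small sketch of the product of the last $N$ columns of two streaming matrices. Let $m$ be their total number of rows, and let the squared column norms lie in $[1,R]$. For correlation error $\varepsilon$, the best known algorithms store $O(\frac m\varepsilon(1+\log R))$ real numbers, and $O(\frac m\varepsilon\log(\varepsilon NR))$ if zero columns are allowed. These bounds have been regarded as optimal, but the accompanying lower bounds count bits. We give a deterministic algorithm that stores $O(\frac{m+\log N}{\varepsilon})$ words of $O(\log(NR))$ bits in both settings. For $m\ge\log N$, this is the space of one Co-occurring Directions sketch on a stream where nothing expires. Under a mild condition on $N$, the resulting number of bits is optimal, even among randomized algorithms, if zero columns are allowed or $R\ge N^{\Omega(1)}$. For smaller $R$, a sampled variant reduces the dependence on $N$ to an additive $O(\log N)$ bits.

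**KEYWORDS:** Sliding window, Matrix sketching, Co-occurring directions, Bit complexity

## 1 INTRODUCTION

Many methods in data analysis begin with the product $\mathbf X\mathbf Y^T$ of two data matrices whose columns arrive over time. If the columns have dimensions $m_x$ and $m_y$, and $m=m_x+m_y$, then Co-occurring Directions (COD) [13] approximates this product to correlation error $\varepsilon$ with $O(m/\varepsilon)$ stored numbers.

Often only recent data matters. The sliding window model [5] then restricts the product to the last $N$ time steps. Yao et al. [20] solved this problem with EH-COD, which stores $O(\frac m{\varepsilon^2}\log(\varepsilon NR))$ numbers. DS-COD [19] and SO-COD [18] reduced the space to $O(\frac m\varepsilon(1+\log R))$ numbers by running one sketch for each possible magnitude of the window. A lower bound of the same form is known [19, Theorem 2], which suggests that the logarithmic overhead over COD is unavoidable. That lower bound, however, is measured in bits, so it leaves a gap of a full word length.

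We remove the overhead with an algorithm called Binary Counter Co-occurring Directions (BC-COD). It still has one level per magnitude, but a level uses only a constant number of bits per stored coordinate. Rounding the levels separately would let errors build up. Instead, our levels act as the digits of a shared matrix-valued counter, and the error caused by discarding digits is charged to a loss of nuclear norm. Our contributions are the following.

- BC-COD is deterministic and stores $O(\frac{m+\log N}\varepsilon)$ words (Theorem 1). It handles sequence-based and time-based windows, and any window length up to $N$ may be chosen at query time.
- For sequence-based windows, a randomized variant replaces $\log(NR)$ by $\log(R/\varepsilon)$ in the number of bits (Theorem 2).
- We extend the known lower bounds to all dimensions and to randomized algorithms (Theorem 3). Under a mild condition on $N$, the time-based problem thus has space complexity $\Theta(\frac{m+\log N}{\varepsilon}\log(NR))$ bits.

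| Algorithm | Space, sequence-based | Space, time-based | Amortized time, sequence-based |
|---|---|---|---|
| EH-COD [20] | $\frac m{\varepsilon^2}\log(\varepsilon NR)$ | $\frac m{\varepsilon^2}\log(\varepsilon NR)$ | $\frac m\varepsilon\log(\varepsilon NR)$ |
| DS-COD [19] | $\frac m\varepsilon\log R$ | $\frac m\varepsilon\log(\varepsilon NR)$ | $\frac m\varepsilon\log R$ |
| SO-COD [18] | $\frac m\varepsilon\log R$ | – | $(\frac m\varepsilon+\frac1{\varepsilon^3})\log R$ |
| AeroSketch [23] (randomized) | $\frac m\varepsilon\log R$ | – | $\frac m\varepsilon\log m\log R$ |
| **BC-COD** | $\frac m\varepsilon$ | $\frac m\varepsilon$ | $(\frac m\varepsilon+\frac1{\varepsilon^3})\log(NR)$ |

Table 1: Asymptotic costs for $m\ge\log N$ and $R\ge2$. Space is in words, and earlier algorithms are charged one word per real number.

*Paper Organization.* Sections 2 and 3 cover earlier work and definitions. Section 4 presents BC-COD, Section 5 its randomized variant, and Section 6 the lower bounds. Section 7 concludes. The remaining proofs are in the appendices.

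## 2 RELATED WORKS

### 2.1 Approximate Matrix Multiplication

Randomized AMM methods sample columns [6] or project them [15]. Deterministic methods descend from Frequent Directions [9]. They include FD-AMM [21] and COD [13], whose analysis was sharpened by Luo et al. [10]. From this line we take the shrinkage step and the practice of charging its error to the nuclear norm. Our quantizer is a form of matching pursuit [11], and its analysis uses Nesterov's smoothing [14] of that norm.

### 2.2 Sliding Window Algorithms

Exponential histograms [5] and dyadic intervals [1] were applied to covariance sketching by Wei et al. [17] and to AMM by Yao et al. [20]. Braverman et al. [3] developed sampling methods for linear algebra over windows.

The closest works to ours are DS-FD [22], which treats the case $\mathbf X=\mathbf Y$, and its extensions to AMM [18, 19, 23]. Following Lee and Ting [8], they record heavy directions as timestamped snapshots, at geometrically increasing thresholds. We adopt that design. Those algorithms also keep a full-precision residual sketch at every threshold. Our main new ingredient is a single counter that replaces all of these residual sketches.

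Low-precision storage has saved logarithmic factors in other problems, including scalar sums over windows [2], quantiles [7], and insertion-only clustering and linear algebra [4, 16].

## 3 PRELIMINARIES

### 3.1 Notations

Logarithms have base 2. The singular values of $\mathbf F$ are $\sigma_1(\mathbf F)\ge\sigma_2(\mathbf F)\ge\cdots$, padded with zeros. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $[\mathbf F]_r$ for the SVD truncated to rank $r$, with ties broken by a fixed rule. Low-rank matrices are always held in factored form.

### 3.2 Problem Setup

At time $t$ we receive $(\mathbf x_t,\mathbf y_t)\in\mathbb R^{m_x}\times\mathbb R^{m_y}$, of *weight* $w_t=\|\mathbf x_t\|\|\mathbf y_t\|$. In the *sequence-based* model $w_t\in[1,R]$, which includes the setting of [20]. The *time-based* model [19] also allows the pair $(\mathbf 0,\mathbf 0)$.

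For a window $W$ of most recent time steps, $\mathbf X_W$ and $\mathbf Y_W$ collect its columns, and $w(W)=\sum_{t\in W}w_t$. By Cauchy–Schwarz, $w(W)\le\|\mathbf X_W\|_F\|\mathbf Y_W\|_F$.

**Definition 3.1** ([13]). A pair $(\mathbf A,\mathbf B)$ is an *$\varepsilon$-correlation sketch* of $(\mathbf X_W,\mathbf Y_W)$ if
$$\|\mathbf X_W\mathbf Y_W^T-\mathbf A\mathbf B^T\|_2\le\varepsilon\|\mathbf X_W\|_F\|\mathbf Y_W\|_F .$$

The *state* of an algorithm is the bit string that it carries from one time step to the next. A *word* has $\Theta(\log(NR))$ bits, the length of an entry of $\mathbf X_W\mathbf Y_W^T$ for integer data.

Within a step we allow exact real arithmetic and SVDs, as in [18–20], as well as rounding to integers. The real registers are erased after each step, and we bound their number too. In particular, no information is stored in the digits of a real number.

### 3.3 Co-occurring Directions

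Let $\operatorname{shrink}(\mathbf F,\delta)$ replace each singular value $\sigma_i$ of $\mathbf F$ by $\max(\sigma_i-\delta,0)$. This moves $\mathbf F$ by at most $\delta$ in spectral norm. COD alternates between adding columns and shrinking. For a rank parameter $\ell$, define
$$\tau(\mathbf F)=\sum_{i>\ell}\sigma_i(\mathbf F),\qquad \operatorname{Sh}(\mathbf F)=\operatorname{shrink}(\mathbf F,\tau(\mathbf F)/\ell).$$
The *tail* $\tau$ is the nuclear distance to the matrices of rank at most $\ell$, so it is 1-Lipschitz in the nuclear norm. Shrinking never increases it.

**Lemma 1.**

1. *If $\delta=\sigma_\ell(\mathbf F)$, then $\operatorname{shrink}(\mathbf F,\delta)$ has rank at most $\ell$ and nuclear norm at most $\|\mathbf F\|_*-\ell\delta$.*
2. *If $\mathbf F$ has rank at most $4\ell$, then $\operatorname{Sh}(\mathbf F)$ has rank at most $2\ell$ and nuclear norm at most $\|\mathbf F\|_*-\tau(\mathbf F)/3$.*

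## 4 SLIDING WINDOW AMM IN THE SPACE OF A SINGLE SKETCH

Let $0<\varepsilon\le1/2$ and $N\ge1/\varepsilon$. We set
$$\ell=\lceil5\cdot10^5/\varepsilon\rceil,\qquad L=\lceil\log(2R(N+\ell))\rceil=O(\log(NR)).$$
The constants are chosen for convenience.

### 4.1 Algorithm Description

*Main Idea.* We divide the stream into dyadic blocks by weight. To take snapshots in a block of size $2^j$, it suffices to know its running sum within $O(\varepsilon2^j)$. We obtain the running sums of all levels from one COD-like accumulator. Each level records the accumulator's value at the start of its current block, to its own precision, as a correction to the record one level up. Such a correction, which we call a *digit*, takes $O(m/\varepsilon)$ bits.

A shared accumulator fails when it is too full of old directions to absorb a small block accurately. In that case we keep only its coarse record, process the block with an empty accumulator, and merge the two afterwards. This incurs a rounding error, and such restarts may be nested $L$ deep. However, a full accumulator loses much nuclear norm when it is shrunk. As a result, the restarted blocks inside any block have total size at most three times the size of that block.

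*Atoms.* For a unit vector $\mathbf u\in\mathbb R^n$, its *$\eta$-rounding* is $\tilde{\mathbf u}=\mathbf z/\|\mathbf z\|$, where $\mathbf z$ is a nearest integer vector to $\sqrt n\,\mathbf u/\eta$. It lies within $\eta$ of $\mathbf u$ and takes $O(n\log(2/\eta))$ bits (Lemma 2). Algorithm 1 approximates a matrix by a list of rounded rank-one *atoms*, each taking $O(m)$ bits once $\theta$ is known. We use the same symbol for a list and for its sum.

**Algorithm 1** Track$(\mathbf F,\mathbf P,\theta)$

1. While $\|\mathbf F-\mathbf P\|_2>\theta$:
   - Let $\tilde{\mathbf u},\tilde{\mathbf v}$ be the $\frac1{40}$-roundings of a top singular pair of $\mathbf F-\mathbf P$.
   - Append the atom $\frac\theta4\tilde{\mathbf u}\tilde{\mathbf v}^T$ to $\mathbf P$.
2. Return $\mathbf P$.

*Pieces, Batches and Blocks.* A nonzero pair is replaced on arrival by $\mathbf Z_t=\tilde w_t\tilde{\mathbf u}\tilde{\mathbf v}^T$. Here $\tilde w_t$ is $w_t$ rounded down to a multiple of $\varepsilon/12$, and $\tilde{\mathbf u},\tilde{\mathbf v}$ are the $\frac\varepsilon{12}$-roundings of the directions of $\mathbf x_t,\mathbf y_t$. Since $w_t\ge1$,
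$$\|\mathbf Z_t-\mathbf x_t\mathbf y_t^T\|_*\le\varepsilon w_t/4.\tag{1}$$

We view $\mathbf Z_t$ as the sum of $\lceil\tilde w_t\rceil\le2w_t$ equal *pieces*, each with timestamp $t$ and nuclear norm at most 1. Pieces are numbered $1,2,\dots$ and are represented implicitly. The $\mathbf Z_t$ wait in a buffer, which is emptied every $\ell$ time steps. The pieces released together, if there are any, form a *batch*.

For $0\le j\le L$, a *block of level $j$* is an interval $I=(i2^j,(i+1)2^j]$ of piece numbers. Its halves $I'$ and $I''$ are its left and right children. We write $\mathbf S(I)$ for the sum of its pieces, so $\|\mathbf S(I)\|_*\le|I|$. After $p$ pieces have been released, the *open* block $I_j(p)$ is the level-$j$ block containing $p+1$.

*The Counter.* We run Absorb$(I,\mathbf 0,\mathbf 0)$ on each level-$L$ block in turn. Its second argument is the accumulator. Its third is the reference against which the digit $\mathbf C(I)$ is encoded.

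**Algorithm 2** Absorb$(I,\mathbf M,\mathbf G)$

1. If $I$ contains the first piece of a batch, set
$$\mathbf C(I)=\text{Track}\big(\mathbf M-\mathbf G,\ \emptyset,\ |I|/(8\ell)\big),\qquad\mathbf H(I)=[\mathbf G+\mathbf C(I)]_{2\ell}.$$
Otherwise set $\mathbf H(I)=\mathbf M$.
2. (*Leaf.*) If $I$ lies inside one batch, return $\operatorname{Sh}(\mathbf H(I)+\mathbf S(I))$.
3. (*Restart.*) If $\tau(\mathbf M)\ge9|I|$, compute $\mathbf T=\text{Absorb}\big(I'',\text{Absorb}(I',\mathbf 0,\mathbf 0),\mathbf 0\big)$ and return $\operatorname{Sh}(\mathbf H(I)+\mathbf T)$.
4. (*Continuation.*) Otherwise return $\text{Absorb}\big(I'',\text{Absorb}(I',\mathbf M,\mathbf H(I)),\mathbf H(I)\big)$.

This recursion is executed online. When a batch ends at $p$, we provisionally treat the open blocks as non-leaves, and we pause after line 1 of the call on $I_0(p)$. For each open block we store only its digit and the outcome of the test in line 3. These determine $\mathbf H(I_j(p))$ for every $j$, since each reference is either $\mathbf 0$ or the matrix $\mathbf H$ of the parent.

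When the next batch arrives, we take the largest open block that it contains, discard the calls below that block, and resume at its line 2. No paused call uses its argument $\mathbf M$ again, so the stored data suffice.

*Update Algorithm.* At each level we *retain* the open block and its predecessor. A retained block $I$ has a list $\mathbf P(I)$ of timestamped atoms, called *snapshots*. It also stores the timestamp of the piece just before it, if one exists.

**Algorithm 3** BC-COD, processing a batch $(p,p']$

1. Set $\mathbf F_0=\mathbf 0$.
2. For $j=0,\dots,L$:
   - Retain only $I_j(p')$ and its predecessor. A newly retained block starts with an empty list.
   - For each retained $I$, go through the timestamps $t$ occurring in $I\cap(p,p']$ in increasing order. Let $\mathbf F$ be the sum of the pieces of $I\cap(p,p']$ with timestamp at most $t$, plus $\mathbf F_j$ if $I=I_j(p)$. Run Track$(\mathbf F,\mathbf P(I),\varepsilon2^j/24)$ and give the new atoms timestamp $t$.
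   - With $\mathbf K=\mathbf F_j+\mathbf C(I_j(p))$, set $\mathbf F_{j+1}=\operatorname{shrink}(\mathbf K,\sigma_\ell(\mathbf K))$.
3. Advance the counter from $p$ to $p'$.

*Query Algorithm.* A level *covers* $W$ if no piece preceding its retained blocks has its timestamp in $W$. The stored timestamps decide this.

**Algorithm 4** Query for BC-COD on a window $W$

1. Find the lowest level that covers $W$.
2. Collect the snapshots of that level and the buffered $\mathbf Z_t$ whose timestamps lie in $W$.
3. Output the left and right factors of these rank-one matrices as the columns of $\mathbf A$ and $\mathbf B$.

### 4.2 Approximation Error Analysis

The error comes from rounding the input and from the snapshots of two blocks. The counter's role is to supply running sums accurate enough to keep the snapshot lists short and correct. Appendix B proves the error bound below, and Section 4.3 derives the costs.

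**Theorem 1.** *Let $0<\varepsilon\le1/2$, $N\ge1/\varepsilon$ and $R\ge1$. In both models, at every time and for every window $W$ of at most $N$ most recent steps, the deterministic algorithm BC-COD returns $\mathbf A,\mathbf B$ with $O(1/\varepsilon)$ columns such that*
$$\|\mathbf X_W\mathbf Y_W^T-\mathbf A\mathbf B^T\|_2\le\varepsilon\,w(W)\le\varepsilon\|\mathbf X_W\|_F\|\mathbf Y_W\|_F.$$
*Its state has $O\big(\frac{m+\log N}\varepsilon\log(NR)\big)$ bits, that is, $O\big(\frac{m+\log N}\varepsilon\big)$ words. It uses $O(m/\varepsilon)$ temporary registers and $O\big((\frac m\varepsilon+\frac1{\varepsilon^3})\log(NR)\big)$ amortized time per step.*

**Remark 1.** Suppose that only full windows are queried in the sequence-based model. Then $w(W)\ge N$. The proof needs only $2^j\le4w(W)$ for the chosen level, so the snapshots below level $\lfloor\log N\rfloor$ can be omitted. The state then has $O((m+\log R)/\varepsilon)$ words, which is never asymptotically worse than [18, 19], even for $m<\log N$.

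**Remark 2.** If $\mathbf X=\mathbf Y$, symmetrizing $\mathbf A\mathbf B^T$ and deleting its negative eigenvalues at most doubles the error. Theorem 1 therefore also improves the space of covariance sketching over sliding windows [22].

### 4.3 Complexity Analysis

*Space Complexity.* The state has four parts.

- The $L+1$ digits have $O(\ell)$ atoms each (Lemma 5), for $O(m\ell L)$ bits in total.
- The at most $2(L+1)$ snapshot lists have $O(1/\varepsilon)$ atoms each (Appendix B). A timestamp is stored as its age when the buffer was last emptied, capped at $N$. The lists thus take $O((m+\log N)L/\varepsilon)$ bits.
- The buffer takes $O(\ell(m\log(1/\varepsilon)+\log(R/\varepsilon)))$ bits.
- The restart flags, $p\bmod2^L$ and $t\bmod\ell$ take $O(L)$ bits.

Since $N\ge1/\varepsilon$, the sum is as claimed.

*Time Complexity.* One truncation or shrinkage costs $O(m\ell^2+\ell^3)$. During a batch, the Track calls for one digit or one snapshot list involve $O(\ell)$ rank-one terms and $O(\ell)$ norm tests. We maintain orthonormal bases for the left and right factors, at cost $O(m\ell)$ per term. Each test is then an SVD of size $O(\ell)$. These calls therefore cost $O(m\ell^2+\ell^4)$ together.

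A batch meets at most two level-$L$ blocks, and every non-leaf that it visits is open at $p$ or at $p'$. So it causes $O(L)$ calls of Absorb. The counter first ascends the old open path and then descends the new one.

During the ascent, the newly called blocks are leaves that do not use their reference. Hence $\mathbf H$ must be decoded only for the first leaf, for the restarts on the path, and for the lowest block that stays open. Decoding $\mathbf H(I)$ takes one truncation per level, starting just below the nearest restart above $I$, or at level $L$. For the restarts these ranges are disjoint, so all decoding takes $O(L)$ truncations. During the descent, each reference has just been computed.

A batch thus costs $O((m\ell^2+\ell^4)L)$, which is spread over $\ell$ steps. At any moment only a constant number of matrices of rank $O(\ell)$ are held in registers.

## 5 AN IMPROVED ALGORITHM FOR LONG WINDOWS

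A full sequence-based window has weight at least $N$. If $N$ is much larger than $R$, column sampling [6] can shorten the window first. We cut the stream into groups of $g$ consecutive pairs, pass one uniformly random pair of each group to BC-COD, and multiply the output product by $g$.

**Theorem 2.** *In the sequence-based model, let $\varepsilon,N,R$ be as in Theorem 1, let $0<\delta<1/2$, and put $\lambda=\log\frac R{\varepsilon\delta}$. There is a randomized algorithm with a state of $O\big(\frac{m+\lambda}\varepsilon\lambda+\log N\big)$ bits that, at any fixed time $t\ge N$, returns an $\varepsilon$-correlation sketch of the last $N$ pairs with probability at least $1-\delta$.*

## 6 LOWER BOUNDS

Yao, Chen and Chen [19] prove deterministic lower bounds of order $\frac m\varepsilon(1+\log R)$ and $\frac m\varepsilon\log(\varepsilon NR)$ for the two models, using instances in which both dimensions are $\Omega(1/\varepsilon)$. Datar et al. [5] bound the cost of timestamps for scalar sums. The next theorem combines the geometrically decreasing weights of these constructions with the standard augmented indexing argument [12].

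**Theorem 3.** *Fix $c\in(0,1)$. Let $m_x,m_y\ge1$, $\varepsilon\le1/5$ and $\varepsilon^{-1}\log(2NR)\le N^{1-c}$. Suppose that an algorithm returns, at each fixed time $t\ge N$, an $\varepsilon$-correlation sketch of the last $N$ pairs with probability at least $2/3$. Then, with constants depending only on $c$, its state needs*

1. *$\Omega\big(\frac{m+\log N}\varepsilon\log(NR)\big)$ bits in the time-based model;*
2. *$\Omega\big(\frac{m+\log\min(N,R)}\varepsilon\log R\big)$ bits in the sequence-based model, if $R\ge64$.*

**Remark 3.** Under these hypotheses, Theorem 1 is optimal up to a constant factor for time-based windows, and for sequence-based windows with $R\ge N^{\Omega(1)}$. For $\varepsilon^{-\Omega(1)}\le R\le N$ and $\delta=1/3$, Theorem 2 is optimal up to a constant factor and its additive $O(\log N)$ term.

## 7 CONCLUSION

For $m\ge\log N$, AMM over sliding windows needs asymptotically no more words than COD uses on an ordinary stream. The resulting number of bits is optimal for time-based windows, and for sequence-based windows with polynomially large $R$. We do not claim optimality of the deterministic bound for smaller $R$.

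The improvement concerns asymptotic space. Our constants are large, and our update time exceeds that of DS-COD. A practical version, with a finite-precision analysis of the temporary arithmetic, is left for future work.

## A AUXILIARY LEMMAS

*Proof of Lemma 1.* In part 1, each of the top $\ell$ singular values loses $\delta$, and the others vanish.

In part 2, let $\delta=\tau(\mathbf F)/\ell$. Since $\ell\sigma_{2\ell}\le\tau(\mathbf F)$, the result has rank at most $2\ell$. The tail has at most $3\ell$ nonzero terms, so $\sigma_\ell\ge\delta/3$. Hence each of the top $\ell$ singular values loses at least $\delta/3$. □

**Lemma 2.** *For $0<\eta\le1$, the $\eta$-rounding of a unit vector $\mathbf u\in\mathbb R^n$ satisfies $\|\tilde{\mathbf u}-\mathbf u\|\le\eta$ and can be stored in $O(n\log(2/\eta))$ bits.*

*Proof.* The vector $\eta\mathbf z/\sqrt n$ is within $\eta/2$ of $\mathbf u$. So it is nonzero, and normalizing it moves it by at most $\eta/2$. A self-delimiting code for $z_i$ takes $O(\log(2+|z_i|))$ bits. The size bound follows from $\|\mathbf z\|_1\le n/\eta+n/2$ and concavity. □

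The next lemma bounds the number of atoms, even when the tracked matrices are seen only through noise of small spectral norm.

**Lemma 3.** *Let $\mathbf S_0=\mathbf 0$ and $\sum_{i=1}^n\|\mathbf S_i-\mathbf S_{i-1}\|_*\le V$, and suppose that $\|\mathbf F_i-\mathbf S_i\|_2\le\theta/10$ for all $i$. Starting from an empty list, run Track$(\mathbf F_i,\mathbf P,\theta)$ for $i=1,\dots,n$. Then at most $16V/\theta$ atoms are created, so $\|\mathbf P\|_*\le4V$. After call $i$, we have $\|\mathbf F_i-\mathbf P\|_2\le\theta$ and $\|\mathbf S_i-\mathbf P\|_2\le1.1\theta$.*

*Proof.* Define
$$\varphi(\mathbf E)=\max_{\|\Gamma\|_2\le1}\Big(\langle\Gamma,\mathbf E\rangle-\frac\theta4\|\Gamma\|_F^2\Big).$$
This function is nonnegative, vanishes at $\mathbf 0$, and is 1-Lipschitz in the nuclear norm. If $\mathbf E=\sum_k\sigma_k\mathbf u_k\mathbf v_k^T$ is an SVD, the maximizer is $\Gamma_{\mathbf E}=\sum_kg_k\mathbf u_k\mathbf v_k^T$ with $g_k=\min(2\sigma_k/\theta,1)$. By strong concavity, the objective at any feasible $\Gamma$ is at most $\varphi(\mathbf E)-\frac\theta4\|\Gamma-\Gamma_{\mathbf E}\|_F^2$. Subtracting $\langle\Gamma,\mathbf D\rangle$ and maximizing gives
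$$\varphi(\mathbf E-\mathbf D)\le\varphi(\mathbf E)-\langle\Gamma_{\mathbf E},\mathbf D\rangle+\|\mathbf D\|_F^2/\theta.\tag{2}$$

Consider the creation of an atom in call $i$. Put $\mathbf E=\mathbf S_i-\mathbf P$ and $\sigma=\|\mathbf F_i-\mathbf P\|_2>\theta$. Then $0.9\sigma\le\|\mathbf E\|_2\le1.1\sigma$. Rounding changes the outer product of the top singular pair by at most $1/20$ in nuclear norm, so
$$\tilde{\mathbf u}^T\mathbf E\tilde{\mathbf v}\ge0.95\sigma-0.1\sigma\ge\tfrac34\|\mathbf E\|_2.$$

Let $c_k=\langle\tilde{\mathbf u},\mathbf u_k\rangle\langle\tilde{\mathbf v},\mathbf v_k\rangle$, so that $\sum_k|c_k|\le1$. Since $\|\mathbf E\|_2\ge\theta/2$, we have $\sigma_k/\|\mathbf E\|_2\le g_k\le1$. Therefore
$$\sum_{c_k>0}c_k\ge\sum_{c_k>0}g_kc_k\ge\frac{\tilde{\mathbf u}^T\mathbf E\tilde{\mathbf v}}{\|\mathbf E\|_2}\ge\frac34 .$$
The negative $c_k$ thus have total magnitude at most $1/4$, and $\langle\Gamma_{\mathbf E},\tilde{\mathbf u}\tilde{\mathbf v}^T\rangle\ge1/2$.

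By (2), the new atom lowers $\varphi(\mathbf S_i-\mathbf P)$ by at least $\theta/8-\theta/16=\theta/16$. The changes of $\mathbf S_i$ raise this potential by at most $V$ in total, which bounds the number of atoms. The error bounds follow from the stopping rule. □

## B THE PROOF OF THEOREM 1

We first analyze the counter. We use only that each piece has nuclear norm at most 1 and that $\mathbf S(I)$ has rank at most $\ell$ for each leaf $I$.

A *node* is a block on which Absorb is called. Let $\mathbf M(I)$ and $\mathbf G(I)$ be its arguments, and let $\mathbf M^+(I)$ be its return value. By Lemma 1 and induction, these matrices and $\mathbf H(I)$ have rank at most $2\ell$.

The call to Track in line 1 terminates by Lemma 3, and it leaves $\mathbf G(I)+\mathbf C(I)$ within spectral distance $|I|/(8\ell)$ of $\mathbf M(I)$. Since $\mathbf M(I)$ has rank at most $2\ell$, truncation at most doubles this distance. The difference $\mathbf H(I)-\mathbf M(I)$ has rank at most $4\ell$, so every node satisfies
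$$\|\mathbf H(I)-\mathbf M(I)\|_2\le\frac{|I|}{4\ell},\qquad\|\mathbf H(I)-\mathbf M(I)\|_*\le|I|.\tag{3}$$

**Lemma 4.** *Every node satisfies $\|\mathbf M^+(I)-\mathbf M(I)-\mathbf S(I)\|_2\le100|I|/\ell$.*

*Proof.* **Total size of the restarts.** Let $\mu(I)$ be the sum of $|J|$ over all restart nodes $J\subseteq I$. We show by induction on the level that
$$\|\mathbf M^+(I)\|_*\le\|\mathbf M(I)\|_*+2|I|-\mu(I).\tag{4}$$
For a leaf this follows from (3). For a continuation, add the inequalities of the two children. For a restart, the children's inequalities give
$$0\le\|\mathbf T\|_*\le2|I|-\mu(I')-\mu(I'')=3|I|-\mu(I).\tag{5}$$
In particular $\|\mathbf T\|_*\le2|I|$, so
$$\tau(\mathbf H(I)+\mathbf T)\ge9|I|-|I|-2|I|=6|I|.$$
By Lemma 1, the shrinkage removes nuclear norm at least $2|I|$. Hence
$$\|\mathbf M^+(I)\|_*\le\|\mathbf M(I)\|_*+|I|+(3|I|-\mu(I))-2|I|,$$
which is (4).

By (5), each restart $J$ has $\mu(J)\le3|J|$. The maximal restarts inside a node are disjoint, so $\mu(I)\le3|I|$ for every node $I$.

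**Size of one shrinkage.** At a leaf or a restart, the argument of $\operatorname{Sh}$ is within nuclear distance $3|I|$ of $\mathbf M(I)$. Thus
$$\tau(\mathbf M^+(I))\le\tau(\mathbf M(I))+3|I|,$$
and induction extends this to continuations.

We claim that $\tau(\mathbf M(I))\le21|I|$ for every node. There are three cases.

- At level $L$, the accumulator is zero.
- If the parent is a restart, then $\|\mathbf M(I)\|_*\le2|I|$ by (4).
- If the parent is a continuation, its accumulator has tail below $18|I|$, and a left sibling of $I$ adds at most $3|I|$.

The shrinkage at $I$ therefore changes its argument by at most $24|I|/\ell$ in spectral norm.

**Summation.** Unrolling the recursion expresses $\mathbf M^+(I)-\mathbf M(I)-\mathbf S(I)$ as a sum over the leaves and restarts $J\subseteq I$. Each contributes $\mathbf H(J)-\mathbf M(J)$ and the change made by its shrinkage. These have combined spectral norm at most $25|J|/\ell$. The leaves partition $I$, so the total is at most $25(|I|+\mu(I))/\ell\le100|I|/\ell$. □

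**Lemma 5.** *After a batch ending at $p$, each stored digit has $O(\ell)$ atoms. The matrices $\mathbf F_j$ computed from these digits satisfy*
$$\|\mathbf F_j-\mathbf S(I_j(p)\cap[1,p])\|_2\le\varepsilon2^j/240\qquad(0\le j\le L).$$

*Proof.* Imagine that the stream continues with batches of one zero piece each. Then all open blocks are nodes, and the provisional calls coincide with the true ones. So Lemma 4 applies. The digit at level $L$ is empty.

Let $I=I_i(p)$ with $i<L$. Let $\mathbf D_i$ be the sum of the pieces in the left sibling of $I$ if $I$ is a right child, and $\mathbf 0$ otherwise.

Let $J$ be the parent of $I$. The left child of $J$ starts with accumulator and reference $(\mathbf 0,\mathbf 0)$ or $(\mathbf M(J),\mathbf H(J))$. Applying (3) to $J$, and Lemma 4 to the left sibling if there is one, gives
$$\|\mathbf M(I)-\mathbf G(I)-\mathbf D_i\|_2\le100.5\cdot2^i/\ell .$$
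Hence $\|\mathbf C(I)-\mathbf D_i\|_2\le101\cdot2^i/\ell$.

The matrix $\mathbf M(I)-\mathbf G(I)$ has rank at most $4\ell$. The sum of the top $4\ell$ singular values is a norm, so
$$\|\mathbf M(I)-\mathbf G(I)\|_*\le\|\mathbf D_i\|_*+402\cdot2^i\le403\cdot2^i.$$
Apply Lemma 3 with one target, no noise and $\theta=2^i/(8\ell)$. It shows that $\mathbf C(I)$ has $O(\ell)$ atoms and that $\|\mathbf C(I)\|_*\le1612\cdot2^i$.

The left siblings along the open path partition the released part of $I_j(p)$, so
$$\mathbf S(I_j(p)\cap[1,p])=\sum_{i<j}\mathbf D_i.$$
By Lemma 1, the shrinkage amounts used to compute $\mathbf F_j$ sum to at most $\sum_{i<j}\|\mathbf C(I_i(p))\|_*/\ell$. The error of $\mathbf F_j$ is therefore at most $(101+1612)2^j/\ell\le\varepsilon2^j/240$. □

Before the first batch all digits are empty, and the conclusion of Lemma 5 holds trivially.

*The snapshots.* Let $I$ be a retained block of level $j$, and put $\theta_j=\varepsilon2^j/24$. The block was also retained after every earlier batch that met it, because open blocks only move forward. So Track has been called once for each timestamp $t$ among its released pieces.

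By Lemma 5, the target of that call was within $\theta_j/10$ of the sum of the pieces of $I$ with timestamp at most $t$. These partial sums have total nuclear variation at most $2^j$. By Lemma 3, $\mathbf P(I)$ has at most $384/\varepsilon$ atoms, and its snapshots up to time $t$ approximate that partial sum within $1.1\theta_j$.

A suffix is the difference of two such prefixes. Thus the snapshots of $I$ with timestamps in $W$ approximate the sum of its released pieces in $W$ within $2.2\theta_j$.

*The query.* Let $n$ be the number of released pieces with timestamps in $W$. Then $n\le2w(W)\le2^L$. If $n=0$, no snapshot is selected, and the only error comes from (1).

Suppose that $n\ge1$. The retained blocks of level $j$ contain the last $\min(p,2^j)$ released pieces, so every level with $2^j\ge n$ covers $W$. The chosen level therefore has $2^j\le2n\le4w(W)$. Adding (1) and the errors of its two blocks gives
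$$\|\mathbf X_W\mathbf Y_W^T-\mathbf A\mathbf B^T\|_2\le\frac\varepsilon4w(W)+4.4\cdot\frac{4\varepsilon}{24}w(W)\le\varepsilon\,w(W).$$
The output has at most $768/\varepsilon+\ell$ columns. Together with Section 4.3, this proves Theorem 1. □

## C PROOF OF THEOREM 2

Let $g=\lfloor\delta\varepsilon^2N/(32R)\rfloor$. If $g=0$, then $\log(NR)=O(\lambda)$ and Theorem 1 suffices.

Otherwise run BC-COD on the sampled pairs, with accuracy $\varepsilon/4$ and window bound $\lceil N/g\rceil$. This bound is at least $4/\varepsilon$ and is $O(R/(\delta\varepsilon^2))$. The sampler needs $O(\log N)$ further bits, so the state has the claimed size.

To answer a query, ask for the samples received from groups that start inside $W$. Their number is determined by the sampler's state. Multiply the returned product by $g$.

Write $w=w(W)\ge N$. Fewer than $2g$ pairs of $W$ lie outside the groups wholly contained in $W$, and the query includes at most one sample from outside those groups. Together they contribute error at most $3gR\le\varepsilon w/4$.

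For the groups contained in $W$, the samples are independent, and the scaled sum of their outer products is unbiased. Its expected squared Frobenius error is at most
$$g\sum_{t\in W}w_t^2\le gRw\le\delta\varepsilon^2w^2/32 .$$
The same bound holds for the variance of their scaled total weight. By Chebyshev's inequality, with probability at least $1-\delta$ both deviations are at most $\varepsilon w/4$.

In that event the queried samples have scaled weight at most $w+\varepsilon w/4+gR\le2w$, so BC-COD adds error at most $\varepsilon w/2$. The total error is at most $\varepsilon w$. □

## D PROOF OF THEOREM 3

Assume $m_x\ge m_y$, and put $\kappa=\lfloor1/(5\varepsilon)\rfloor\ge1/(10\varepsilon)$. Choose a maximal set $\mathcal U\subseteq\{\pm1/\sqrt{m_x}\}^{m_x}$ with pairwise Hamming distance at least $m_x/4$. Its members are unit vectors at Euclidean distance at least 1 from each other. Hoeffding's inequality gives $|\mathcal U|\ge e^{m_x/8}$, and in particular $|\mathcal U|\ge2$.

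*The instance.* We use a number $\omega>0$ and positive integers $h,r,q$, specified below. They satisfy three conditions:

- $q$ is a power of two;
- $\kappa hqr\le N$;
- for $0\le i<h$, the number $\omega2^i$ splits into at most $r$ equal parts lying in $[1,R]$.

The stream begins with $\kappa h$ *slots*, each made of $q$ *cells* of $r$ time steps. The oldest $\kappa$ slots have scale $h-1$, the next $\kappa$ have scale $h-2$, and so on.

For each slot, choose a cell and a vector $\mathbf u\in\mathcal U$ uniformly and independently. If the slot has scale $i$, the chosen cell starts with an *item*. This consists of at most $r$ copies of $(\sqrt w\,\mathbf u,\sqrt w\,\mathbf e_1)$, with $w\in[1,R]$ and total weight $\omega2^i$.

Every other step, including those after time $N$, carries a filler. In the time-based model the filler is $(\mathbf 0,\mathbf 0)$. In the sequence-based model it is $(\mathbf e_1,\mathbf e_1)$. There we take $\omega=N/\kappa$ and ensure that an item of scale $i$ has at most $\omega2^i/10$ columns.

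*One query.* Consider a window of length $N$ that starts at a cell boundary in a slot of scale $i$. Its fillers weigh at most $\kappa\omega$, so
$$\|\mathbf X_W\|_F\|\mathbf Y_W\|_F=w(W)\le\kappa\omega2^{i+1}.$$
A correct answer therefore has error at most $\frac25\omega2^i$.

Suppose that the later slots are known. Subtract from $\mathbf X_W\mathbf Y_W^T$ the value it would have if this slot held only fillers. The remainder is $\mathbf 0$ if the item has expired. Otherwise it is $\omega2^i\mathbf u\mathbf e_1^T$ minus the displaced fillers. These candidates are at least $\frac9{10}\omega2^i$ apart in spectral norm. So a correct answer reveals whether the item has expired and, if it has not, reveals $\mathbf u$.

*Information in the state.* List the slots from newest to oldest. For each, write the $\log q$ bits of its cell index, most significant first, followed by $\mathbf u$. This is a sequence of independent uniform symbols.

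Given the state at time $N$ and the preceding symbols, each symbol can be recovered by feeding fillers and making one query. For a bit, start the window at the later half of the cells that are still possible. For $\mathbf u$, start it at the item's cell. The query time depends only on the input, so recovery succeeds with probability at least $2/3$.

Let $H_2$ be the binary entropy. By Fano's inequality, for a symbol with $Q\ge2$ possible values, the state carries conditional information at least
$$\log Q-H_2(1/3)-\tfrac13\log(Q-1)\ge0.08\log Q.$$
By the chain rule, the state has $\Omega(\kappa h\log(q|\mathcal U|))$ bits.

*Time-based parameters.* Take
$$\omega=1,\qquad q=r=2^{\lfloor(c/2)\log N\rfloor},\qquad h=1+\log r+\lfloor\log R\rfloor .$$
Split $2^i$ into parts of size $\min(2^i,2^{\lfloor\log R\rfloor})$, of which there are at most $r$. We have
$$\kappa hqr\le\varepsilon^{-1}\log(2NR)\,N^c\le N.$$
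Also $h=\Omega(\log(NR))$ and $\log(q|\mathcal U|)=\Omega(m+\log N)$. This proves part 1.

*Sequence-based parameters.* Take
$$\omega=N/\kappa,\qquad h=1+\lfloor\tfrac12\log R\rfloor,\qquad r=\lceil\omega/\sqrt R\,\rceil .$$
The hypotheses give $\omega\ge5N^c\log(2NR)\ge35$. Split $\omega2^i$ into $\lceil\omega2^i/R\rceil\le r$ equal parts. Each part lies between $\min(\omega,R/2)\ge1$ and $R$. Their number is at most $\omega2^i(\frac1{64}+\frac1{35})\le\omega2^i/10$.

Let $q$ be the largest power of two not exceeding $\omega/(hr)$, so that $\kappa hqr\le N$. Since $h\le R^{1/3}$ for $R\ge64$,
$$\frac\omega{hr}\ge\frac{\min(\omega,\sqrt R)}{2h}\ge\min\big(N^c,\tfrac12R^{1/6}\big)\ge1 .$$
Thus $q$ exists, $\log(q|\mathcal U|)=\Omega(m+\log\min(N,R))$, and $h=\Omega(\log R)$. This proves part 2. □
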